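\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Vol}{Vol}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\poly}{poly}

\title{Margin-Independent Online Multiclass Learning\\ via Approval Voting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Guruganesh, Liu, Schneider and Wang proved that a nearest neighbor partition with $k$ centers in $d$ dimensions can be learned online and efficiently with total loss $O(k^2d\log d)$, no matter how many queries arrive. We give a short proof of their theorem, for every power of the loss, with the better bound $O(kd\log(kd))$. The algorithm holds one vote among the hypotheses that fit the past up to a random tolerance. Its loss is bounded by two elementary comparisons of volumes. The proof needs no contextual search, no reduction to binary classification and no matrix inequality.
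\end{abstract}

\section{Introduction}

In online multiclass classification, points arrive one at a time, and a learner must name the label of each point before that label is disclosed. Classical guarantees, such as the one for the Perceptron \cite{Nov63}, count mistakes and require the points to keep a margin from the decision boundary. Guruganesh, Liu, Schneider and Wang \cite{GLSW21} dropped the margin and charged each mistake according to its severity. Their main theorem says that if labels are given by the nearest of $k$ hidden centers, then an efficient learner can keep the total charge bounded as the number of rounds grows.

Their proof has three layers. A multiscale volume argument gives an algorithm for contextual search. That algorithm is turned into a binary classifier equipped with a potential. Finally, $\binom k2$ such classifiers are combined through a linear program, whose feasibility is shown by duality.

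We replace all three layers by a vote. A voter is a candidate list of centers together with a tolerance. It approves the labels that it considers optimal up to its tolerance, and it is removed when it rejects a true label. The learner predicts the most approved label. Two observations bound the loss. Some voters are never removed, so true labels collect few rejections in total. And a constant fraction of the voters with small tolerance must reject either the true label or any given label that is much worse.

\subsection{Our Results}

\subsubsection{Inner-Product Similarity}

Let the centers $x_1,\dots,x_k$ and the queries $q_t$ lie in the unit ball of $\R^d$. Under inner-product similarity, predicting $i$ in round $t$ costs $\ell_t=\max_j\ip{q_t}{x_j}-\ip{q_t}{x_i}$.

\begin{theorem}[Restatement of Corollary \ref{cor:main}]\label{thm:intro1}
For inner-product similarity and every $\alpha>0$, there is an efficient randomized algorithm such that, for all $T$,
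\[
\E\sum_{t=1}^T \ell_t^{\,\alpha}\;\le\;2^\alpha\Bigl(6kd\bigl(\ln(4kd)+1/\alpha\bigr)+25\Bigr).
\]
\end{theorem}

The main theorem of \cite{GLSW21} (their Theorem 2) is the bound $O(k^2d\log d)$ for $\alpha=1$. Its general form, in their Section 3.2, is $O(\alpha^{-2}k^2d\log d)$. Theorem \ref{thm:intro1} implies both, with an absolute constant for $0<\alpha\le1$.\footnote{Read $\log d$ as $\log(2d)$. For $\alpha>1$ the hidden constant must depend on $\alpha$: with $x_1=-x_2=\pm q_1$, a random sign and $\|q_1\|_2=1$, the first round already costs $2^{\alpha-1}$ in expectation.} The case $k=2$ recovers their $O(d\log d)$ bound for linear classifiers.

\subsubsection{Euclidean and $L^p$ Similarity}

Exponents below $1$ matter because, as in \cite{GLSW21}, Euclidean distance reduces to the case $\alpha=1/2$.

\begin{theorem}[Restatement of Corollary \ref{cor:lp}]
For $L^p$ similarity with $p$ a positive even integer, there is an efficient randomized algorithm with expected total loss $O(kpd\,(p+\log(kd)))$. For Euclidean distance this is $O(kd\log(kd))$.
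\end{theorem}

The separate results of \cite{GLSW21} on other values of $p$ and on general convex regions are not treated here.

\subsection{Mistake Bounds and Halving Algorithms}

Our algorithm is a tolerant version of the halving algorithm \cite{Lit88}. It keeps that algorithm's logarithmic dependence on the margin in the robust model of \cite{GLSW21}, where queries are unrestricted and only mistakes of size at least $\gamma$ are counted.

\begin{theorem}[Restatement of Corollary \ref{cor:mistakes}]
For inner-product similarity and a given $\gamma\in(0,1]$, there is an efficient randomized algorithm for which the expected number of rounds with $\ell_t\ge\gamma$ is $O(kd\log(kd/\gamma))$.
\end{theorem}

The robust bound stated in \cite{GLSW21} is $O(k^2d\log d/\gamma)$, for an algorithm that is not given $\gamma$.

\paragraph{Related work}
The closest algorithm is that of Dewasurendra \cite{Dew26}, to whom we owe the idea of pooling tolerant optimality tests at all scales into one vote. That algorithm takes its tests from finite covers. As in the finite-class algorithm of Joshi et al.\ \cite{JLB25}, it deletes the tests that reject the true answer and raises the weight of surviving tests that reject the learner's answer. It applies to general classes and gives horizon-independent bounds, but it enumerates exponentially many tests in the dimension, so it does not yield the efficient learner of \cite{GLSW21}. The new point here is that convexity makes both the covers and the reweighting unnecessary. Our voters of each tolerance stay uniform on a convex body, and so they can be sampled.

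Summing log-volumes over scales comes from Liu, Paes Leme and Schneider \cite{LPS21} and from \cite{GLSW21}. Lemma \ref{lem:slab} is a variant of their estimate for the volume of a thin slab. We prove it by shrinking toward the hidden point, a device familiar from the center-of-gravity method \cite[Section 2.1]{Bub15}.

Stacking the centers into one vector, as in Kesler's construction \cite{DH73}, makes the problem an instance of contextual recommendation \cite{GGK21} in dimension $kd$, with a hidden vector of norm at most $\sqrt k$. The $O(d)$ regret bound of Cai et al.\ \cite{CGG26} then gives total loss $O(k^{3/2}d)$. This is the shortest earlier route we know to an efficient algorithm for $\alpha=1$. It combines a contraction estimate in a changing metric, Klein's trace inequality, a rank-one update estimate for a trace potential, and an induction that keeps the iterates bounded. Its algorithm is deterministic and much faster than ours. The optimal $O(\sqrt d)$ regret, found by Sakaue \cite{Sak26} and attained in polynomial time by Gupta et al.\ \cite{GGL26}, gives $O(k\sqrt d)$, which is better than our bound at $\alpha=1$. Cosson et al.\ \cite{CFG26} obtain $O(\sqrt d)$ for contextual search. The bounds quoted in this paragraph concern $\alpha=1$, and a bound on $\sum_t\ell_t$ does not control the sum $\sum_t\ell_t^{1/2}$ needed in the Euclidean reduction.

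\section{Model}

\paragraph{Notation}
The Euclidean unit ball of $\R^d$ is $B_d$, and $[k]=\{1,\dots,k\}$ with $k\ge2$. We put $n=kd$ and $\Omega=(B_d)^k\subset\R^n$. Points of $\Omega$ are written $z=(z_1,\dots,z_k)$, and $\Vol$ is volume in $\R^n$.

\subsection{Online Multiclass Learning}

The hidden centers form a point $x=(x_1,\dots,x_k)\in\Omega$. In round $t$ an adversary, who knows the earlier rounds, presents $q_t\in B_d$. The learner predicts $I_t\in[k]$ and is then shown a true label $I_t^*\in\arg\min_i\delta(q_t,x_i)$, with ties broken by the adversary. The loss, which is not revealed, is
\[
\ell_t=\delta(q_t,x_{I_t})-\delta(q_t,x_{I_t^*}).
\]
Inner-product similarity is $\delta(q,v)=-\ip qv$, for which $0\le\ell_t\le2$. The $L^p$ similarity is $\delta(q,v)=\|q-v\|_p$. An algorithm is \emph{efficient} if round $t$ takes time polynomial in $k$, $d$ and $t$, in the real-number model.

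\subsection{Sampling from Convex Bodies}

We cite one result, and use it only for the running time. It is the sampling theorem of Dyer, Frieze and Kannan, in its standard form with ellipsoidal rounding as preprocessing. The algorithm of \cite{GLSW21} also needs a tool of this kind, since it works with volumes of convex bodies.

\begin{theorem}[\cite{DFK91}; see also \cite{GLS88,KLS97}]\label{thm:sample}
Given $\eta\in(0,1]$, numbers $0<a<b$, and a membership oracle for a convex body $K$ with $aB_n\subseteq K\subseteq bB_n$, one can generate a point whose law is within total variation distance $\eta$ of the uniform law on $K$, using $\poly(n,\log(b/a),1/\eta)$ operations and oracle calls.
\end{theorem}

\section{Learning Nearest Neighbor Partitions}

This section concerns inner-product similarity. We first analyze a vote that is counted exactly, and then replace the count by a poll.

\subsection{The Vote}

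\begin{theorem}\label{thm:vote}
For every $\alpha>0$ there is a deterministic algorithm such that, for all $T$,
\[
\sum_{t=1}^T(\ell_t/2)^\alpha\le 6n\bigl(\ln(4n)+1/\alpha\bigr).
\]
\end{theorem}

\begin{definition}
A \emph{voter} is a pair $(z,\varepsilon)\in\Omega\times(0,1]$. It \emph{approves} label $i$ in round $t$ if
\[
\ip{q_t}{z_j-z_i}\le2\varepsilon\qquad\text{for all }j\in[k],
\]
and \emph{rejects} $i$ otherwise. The \emph{knowledge set} $K_t(\varepsilon)$ consists of all $z\in\Omega$ such that $(z,\varepsilon)$ approved the true label in every round before $t$.
\end{definition}

The set $K_t(\varepsilon)$ is the intersection of $\Omega$ with closed halfspaces, so it is convex. It contains $x$. It also contains $\varepsilon\Omega$, because a voter with $z\in\varepsilon\Omega$ always approves every label.

Let $r_t(i,\varepsilon)$ be the fraction of the volume of $K_t(\varepsilon)$ on which $(z,\varepsilon)$ rejects $i$ in round $t$. The algorithm predicts a label $I_t$ that minimizes
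\[
R_t(i)=\int_0^1 r_t(i,\varepsilon_u)\,du,\qquad\text{where }\ \varepsilon_u=\frac{u^{1/\alpha}}{4n}.
\]
The next two lemmas hold for every $\varepsilon\in(0,1]$, however the predictions are made.

\begin{lemma}\label{lem:budget}
$\sum_{t=1}^T r_t(I_t^*,\varepsilon)\le n\ln(1/\varepsilon)$.
\end{lemma}

\begin{proof}
Since $K_1(\varepsilon)=\Omega$ and $K_{T+1}(\varepsilon)\supseteq\varepsilon\Omega$,
\[
\varepsilon^n\le\frac{\Vol K_{T+1}(\varepsilon)}{\Vol K_1(\varepsilon)}
=\prod_{t=1}^T\bigl(1-r_t(I_t^*,\varepsilon)\bigr)
\le\exp\Bigl(-\sum_{t=1}^Tr_t(I_t^*,\varepsilon)\Bigr).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:slab}
If $\ell_t\ge8n\varepsilon$, then $r_t(I_t,\varepsilon)+r_t(I_t^*,\varepsilon)\ge1/3$.
\end{lemma}

\begin{proof}
Let $A$ be the part of $K_t(\varepsilon)$ that approves both labels, and let
\[
A'=\Bigl(1-\frac1{2n}\Bigr)A+\frac{x}{2n}.
\]
By convexity, $A'\subseteq K_t(\varepsilon)$. The linear function $g(z)=\ip{q_t}{z_{I_t^*}-z_{I_t}}$ satisfies $|g|\le2\varepsilon$ on $A$ and $g(x)=\ell_t$. On $A'$ we therefore have $g>-2\varepsilon+\ell_t/(2n)\ge2\varepsilon$, so $A'$ is disjoint from $A$. Also $\Vol A'=(1-\frac1{2n})^n\Vol A\ge\frac12\Vol A$. Hence $A$ fills at most $2/3$ of $K_t(\varepsilon)$, and every remaining point rejects at least one of the two labels.
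\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:vote}]
Lemma \ref{lem:slab} applies to $\varepsilon_u$ whenever $0<u\le(\ell_t/2)^\alpha$, and $(\ell_t/2)^\alpha\le1$. Integrating the two lemmas over $u$ gives
\begin{align}
(\ell_t/2)^\alpha&\le3R_t(I_t)+3R_t(I_t^*),\label{eq:round}\\
\sum_{t=1}^TR_t(I_t^*)&\le n\int_0^1\ln(1/\varepsilon_u)\,du=n\bigl(\ln(4n)+1/\alpha\bigr).\label{eq:total}
\end{align}
The algorithm ensures $R_t(I_t)\le R_t(I_t^*)$. Now sum \eqref{eq:round} over $t$ and apply \eqref{eq:total}.
\end{proof}

\subsection{From the Vote to a Poll}

\begin{corollary}\label{cor:main}
For every $\alpha>0$ there is a randomized algorithm, taking time $\poly(k,d,t,1/\alpha)$ in round $t$, such that, for all $T$,
\[
\E\sum_{t=1}^T(\ell_t/2)^\alpha\le6kd\bigl(\ln(4kd)+1/\alpha\bigr)+25.
\]
\end{corollary}

\begin{proof}
The number $R_t(i)$ is the probability that $(z,\varepsilon_u)$ rejects $i$, when $u$ is uniform in $(0,1]$ and $z$ is uniform in $K_t(\varepsilon_u)$. To draw such a voter up to total variation distance $2/t^2$, replace $u$ by $\max(u,t^{-2})$ and apply Theorem \ref{thm:sample} with $\eta=t^{-2}$. This takes polynomial time, because $\varepsilon_uB_n\subseteq K_t(\varepsilon_u)\subseteq\sqrt k\,B_n$, we have $\ln(1/\varepsilon_u)\le\ln(4n)+(2/\alpha)\ln t$, and membership can be tested in $O(tkd)$ operations.

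In round $t$, draw $kt^4$ voters independently. Let $\widehat R_t(i)$ be the fraction that reject $i$, and predict a minimizer $I_t$ of $\widehat R_t$. Put $\Delta_t=\max_i|\widehat R_t(i)-R_t(i)|$. Conditionally on the past and on $q_t$, each $\widehat R_t(i)$ has bias at most $2/t^2$ and variance at most $1/(4kt^4)$, so
\[
\E\Delta_t\le\frac2{t^2}+\Bigl(\sum_{i=1}^k\Var\widehat R_t(i)\Bigr)^{1/2}\le\frac5{2t^2}.
\]
Inequalities \eqref{eq:round} and \eqref{eq:total} hold on every run, and now $R_t(I_t)\le R_t(I_t^*)+2\Delta_t$. In expectation, the bound of Theorem \ref{thm:vote} therefore grows by at most $6\sum_t\E\Delta_t\le15\pi^2/6<25$.
\end{proof}

\begin{remark}
The linear program in \cite{GLSW21} is needed because one true label does not provide feedback to all $\binom k2$ binary classifiers. Here each voter carries all $k$ centers, so every voter can be checked against the true label. A pair of labels appears only in the analysis.
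\end{remark}

\section{Learning Nearest Neighbor Partitions Under $L^p$ Similarity}

For even $p$ we use the polynomial lifting of \cite{GLSW21}, with a different normalization.

\begin{corollary}\label{cor:lp}
For $L^p$ similarity with $p$ a positive even integer, there is an efficient randomized algorithm with expected total loss $O(kpd\,(p+\log(kd)))$.
\end{corollary}

\begin{proof}
For $v,q\in B_d$, with coordinates $v(m)$ and $q(m)$, define vectors of dimension $(p-1)d+1$ by
\[
\phi(v)=\frac1{\sqrt p}\Bigl(\bigl((-v(m))^s\bigr)_{m,s},\ \|v\|_p^p\Bigr),\qquad
\psi(q)=-\frac1{2^p}\Bigl(\bigl(\tbinom ps q(m)^{p-s}\bigr)_{m,s},\ 1\Bigr),
\]
where $m\in[d]$ and $1\le s<p$. Both lie in the unit ball, since $\sum_m w(m)^{2s}\le1$ for all $w\in B_d$ and integers $s\ge1$, and since $\sum_{s=1}^p\binom ps^2\le4^p$. By the binomial theorem,
\[
\|q-v\|_p^p=\|q\|_p^p-2^p\sqrt p\,\ip{\psi(q)}{\phi(v)}.
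\]
So the true labels are also true labels for the inner-product instance with centers $\phi(x_i)$ and queries $\psi(q_t)$. Let $\ell_t'$ be the loss in that instance. Since $(a-b)^p\le a^p-b^p$ for $a\ge b\ge0$, we get $\ell_t^{\,p}\le2^p\sqrt p\,\ell_t'$, and hence $\ell_t\le3(\ell_t')^{1/p}$. Apply Corollary \ref{cor:main} to the lifted instance with $\alpha=1/p$.
\end{proof}

\begin{thebibliography}{GLSW21}

\bibitem[Bub15]{Bub15}
S.~Bubeck. Convex optimization: Algorithms and complexity. \emph{Foundations and Trends in Machine Learning}, 8(3--4), 2015.

\bibitem[CFG+26]{CFG26}
R.~Cosson, F.~Fusco, A.~Gupta, S.~Leonardi, R.~Paes Leme, and M.~Russo. Contextual search and bilateral trade with a trace-square-root potential. arXiv:2611.09615, 2026.

\bibitem[CGG+26]{CGG26}
Y.~Cai, A.~Gupta, V.~Gupta, G.~Guruganesh, Y.~Jiang, C.~Liaw, A.~Mehta, R.~Paes Leme, G.~Velegkas, and D.~Wang. Efficient online inverse optimization with $O(d)$ regret. arXiv:2609.13440, 2026.

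\bibitem[Dew26]{Dew26}
P.~Dewasurendra. Multiscale reward hedging from correct demonstrations. arXiv:2608.06825, 2026.

\bibitem[DFK91]{DFK91}
M.~Dyer, A.~Frieze, and R.~Kannan. A random polynomial-time algorithm for approximating the volume of convex bodies. \emph{Journal of the ACM}, 38(1):1--17, 1991.

\bibitem[DH73]{DH73}
R.~Duda and P.~Hart. \emph{Pattern Classification and Scene Analysis}. Wiley, 1973.

\bibitem[GGK+21]{GGK21}
S.~Gollapudi, G.~Guruganesh, K.~Kollias, P.~Manurangsi, R.~Paes Leme, and J.~Schneider. Contextual recommendations and low-regret cutting-plane algorithms. In \emph{NeurIPS}, 2021. arXiv:2106.04819.

\bibitem[GGL+26]{GGL26}
A.~Gupta, G.~Guruganesh, H.~Lin, V.~Mirrokni, R.~Paes Leme, and D.~P. Woodruff. Optimal and efficient online inverse optimization. arXiv:2610.08735, 2026.

\bibitem[GLS88]{GLS88}
M.~Gr\"otschel, L.~Lov\'asz, and A.~Schrijver. \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.

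\bibitem[GLSW21]{GLSW21}
G.~Guruganesh, A.~Liu, J.~Schneider, and J.~Wang. Margin-independent online multiclass learning via convex geometry. In \emph{NeurIPS}, 2021. arXiv:2111.08057.

\bibitem[JLB+25]{JLB25}
N.~Joshi, G.~Li, S.~Bhandari, S.~P. Kasiviswanathan, C.~Ma, and N.~Srebro. Learning to answer from correct demonstrations. arXiv:2510.15464, 2025.

\bibitem[KLS97]{KLS97}
R.~Kannan, L.~Lov\'asz, and M.~Simonovits. Random walks and an $O^*(n^5)$ volume algorithm for convex bodies. \emph{Random Structures \& Algorithms}, 11(1):1--50, 1997.

\bibitem[Lit88]{Lit88}
N.~Littlestone. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. \emph{Machine Learning}, 2:285--318, 1988.

\bibitem[LPS21]{LPS21}
A.~Liu, R.~Paes Leme, and J.~Schneider. Optimal contextual pricing and extensions. In \emph{SODA}, 2021. arXiv:2003.01703.

\bibitem[Nov63]{Nov63}
A.~Novikoff. On convergence proofs for perceptrons. Technical report, Stanford Research Institute, 1963.

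\bibitem[Sak26]{Sak26}
S.~Sakaue. Tight regret bound for online inverse linear optimization via multiscale matrix weights. arXiv:2609.26978, 2026.

\end{thebibliography}

\appendix

\section{Mistake Bounds}

\begin{corollary}\label{cor:mistakes}
Let $\gamma\in(0,1]$, and run the algorithm of Corollary \ref{cor:main} with $\alpha=1/\ln(2/\gamma)$. The expected number of rounds with $\ell_t\ge\gamma$ is at most $e\,\bigl(6kd\ln(8kd/\gamma)+25\bigr)$.
\end{corollary}

\begin{proof}
Each such round contributes at least $(\gamma/2)^\alpha=1/e$ to the sum in Corollary \ref{cor:main}, and $\ln(4kd)+1/\alpha=\ln(8kd/\gamma)$.
\end{proof}

\end{document}
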